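# Posterior Drift over General Function Classes: Minimax Rate, Adaptation and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the posterior drift model, a source distribution has the same Bayes classifier as the target, and its signal is at least a power of the target signal. The value of source data in this model is known for Hölder regression functions. We determine it, up to logarithmic factors, for every convex symmetric class. The minimax rate is given by one formula, which involves the class only through its fat-shattering dimension near the decision boundary. It is attained by a classifier that knows none of the exponents of the model. For a completely arbitrary class, we give a necessary and sufficient condition for learning from the source alone.

We then show that in high dimensions this value cannot be realized efficiently. If noisy sparse parities are hard to learn, then no polynomial-time procedure for linear classification improves on the target-only minimax rate by a polynomial factor, even when every source label is correct with probability 0.99.

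## 1. Introduction

The labels that are easy to collect are seldom the ones that matter. Crowd workers stand in for experts, and old records for current ones. Transfer learning asks what a sample from such a source distribution $P$ is worth for prediction under a target distribution $Q$, and how that worth can be realized.

Cai and Wei (2021) gave an answer for binary classification under posterior drift. Code the labels as $\pm1$, and let $f$ and $g$ be the regression functions of $Q$ and $P$. Their model requires that $g$ have the sign of $f$ and that $|g|\ge C_\gamma|f|^\gamma$, where $\gamma$ is the relative signal exponent. Nothing else is assumed about $g$. Suppose that $f$ is $\beta$-Hölder on $[0,1]^d$ with $\beta\le1$, that the margin exponent is $\alpha$, and that the covariates satisfy a strong density condition. They showed that with $n_P$ source and $n_Q$ target observations the minimax excess risk has order

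$$\Big(n_P^{\frac{2\beta+d}{2\gamma\beta+d}}+n_Q\Big)^{-\frac{\beta(1+\alpha)}{2\beta+d}}.\tag{1.1}$$

Related work falls into two groups. The first keeps Hölder smoothness of order at most one and varies the other assumptions (Liu, Li and Shang, 2020; Reeve, Cannings and Samworth, 2021; Auddy, Cai and Chakraborty, 2024; Fan, Gao and Klusowski, 2025). The second treats finite-dimensional families of classifiers or parameters (Hanneke and Kpotufe, 2019; Zhu et al., 2024; Chen and Feng, 2026). Neither gives the rate in this model for the norm-constrained classes behind the lasso or kernel machines. There local averaging is of no use, and $g$ cannot be estimated because it belongs to no class at all.

Our first result is the law behind (1.1). Let $f$ belong to any convex symmetric class, and let $v(t)$ be the fat-shattering dimension of the class, at scale $t$, on the region where $|f|\lesssim t$. Up to logarithmic factors, the minimax excess risk is

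$$R(n_P,n_Q)=\sup_{0<t\le1}\ t\cdot\min\Big\{t^\alpha,\ \frac{v(t)}{n_Pt^{2\gamma}+n_Qt^2}\Big\}.\tag{1.2}$$

Thus at resolution $t$ a source observation is worth $t^{2\gamma-2}$ target observations, whatever the class. One classifier attains (1.2) without knowing $\alpha$, $\gamma$ or $v$. The formula also shows when the effective sample sizes add, as in (1.1), and when they multiply.

Our second result is that, for high-dimensional linear classes, efficient procedures cannot do polynomially better than (1.2) *with $n_P$ replaced by zero*. This is conditional on a standard hardness assumption. Cai and Wei motivate their model through the special case $g=\phi\circ f$ with $\phi$ increasing. The two models have the same minimax rate, but we exhibit a class for which that rate is attainable in polynomial time under the special case only.

Halfspaces are known to be hard to learn from a single sample with bounded instance-dependent noise (Chen et al., 2020; Diakonikolas et al., 2022). Here the procedure also holds a well-specified target sample, which makes consistent learning easy. The question is the exact rate at which efficient procedures stop.

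Section 2 formulates the problem. Section 3 gives the minimax rate and Section 4 the adaptive classifier. Section 5 treats computation, and Section 6 treats classes that are not convex. A discussion follows in Section 7, and all proofs are in Section 8.

## 2. Problem Formulation

### 2.1. Notation and definitions

We observe independent i.i.d. samples of sizes $n_P$ and $n_Q$ from distributions $P$ and $Q$ on $\mathcal X\times\{-1,1\}$. Put $n=n_P+n_Q\ge2$ and

$$f(x)=\mathbb E_Q(Y\mid X=x),\qquad g(x)=\mathbb E_P(Y\mid X=x),\qquad I(t)=n_Pt^{2\gamma}+n_Qt^2 .$$

With $\operatorname{sgn}0=1$, the excess risk of a classifier $h$ is

$$\mathcal E_Q(h)=\int|f|\,\mathbb 1\{h\ne\operatorname{sgn}f\}\,dQ_X .$$

Procedures may be randomized. Throughout, $\mathcal F$ is a class of functions from $\mathcal X$ to $[-1,1]$, and it is *symmetric* if $\mathcal F=-\mathcal F$. As is customary, we assume that the selections from $\mathcal F$ made below are measurable.

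A finite set $T$ is *$t$-shattered* if there is $c:T\to\mathbb R$ such that, for every $\sigma\in\{\pm1\}^T$, some $u\in\mathcal F$ has $\sigma\cdot(u-c)\ge t$ on $T$.

### 2.2. Posterior drift over a function class

Each problem comes with a set $\Omega$ that carries both $P_X$ and $Q_X$, for instance their common support. We assume

$$fg\ge0\quad\text{and}\quad|g|\ge C_\gamma|f|^\gamma\quad\text{on }\Omega,\tag{2.1}$$

$$Q_X(|f|\le t)\le C_\alpha t^\alpha\quad\text{for all }t>0,\tag{2.2}$$

$$Q_X\le\kappa P_X,\tag{2.3}$$

where $\gamma>0$, $0<C_\gamma<1$, $\alpha\ge0$ and $C_\alpha,\kappa\ge1$. The first two conditions are those of Cai and Wei. The third follows from their density condition.

**Definition 1 (Boundary dimension).** The boundary dimension $d_Q(t)$ is the largest size of a $t$-shattered subset of $\{x\in\Omega:|f(x)|\le32t\}$.

For a nonincreasing $v:(0,1]\to[1,\infty)$, the parameter space $\Pi$ consists of all pairs $(P,Q)$ that satisfy (2.1)–(2.3) and have $f\in\mathcal F$ and $d_Q\le v$. If $v$ bounds the fat-shattering dimension of $\mathcal F$ on all of $\mathcal X$, the last constraint is vacuous. Smaller choices of $v$ express assumptions on the covariates.

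A lower bound can hold only if $v$ is not an overestimate. The next definition says what this means.

**Definition 2 (Profile).** Let $\mathcal Q$ be any family of targets that have $f\in\mathcal F$ and satisfy (2.2) with some constant $C_0\ge1$. The profile of $\mathcal Q$ is

$$v(t)=1+\sup_{Q\in\mathcal Q}\ \sup_{s\ge t}d_Q(s).$$

## 3. Minimax Rate of Convergence

**Theorem 3.1 (Upper bound).** For every class $\mathcal F$ there is a classifier $\hat h$, depending only on $\mathcal F$ and the data, such that

$$\sup_{(P,Q)\in\Pi}\mathbb E\,\mathcal E_Q(\hat h)\le C\,R(n_P,n_Q)\log^4n ,$$

where $C$ depends only on $\alpha,C_\alpha,C_\gamma$ and $\kappa$.

**Theorem 3.2 (Lower bound).** Let $\mathcal F$ be convex and symmetric. Let $v$ be a finite profile with $v(t_0)\ge3$ for some $t_0$, and let $C_\alpha\ge2\cdot132^\alpha C_0$. Then

$$\inf_{\hat h}\sup_{(P,Q)\in\Pi}\mathbb E\,\mathcal E_Q(\hat h)\ge c\,R(n_P,n_Q),$$

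where $c>0$ depends only on $\alpha,C_0$ and $t_0$. This remains true if the supremum is restricted to $P_X=Q_X$ and $g=C_\gamma\operatorname{sgn}(f)|f|^\gamma$.

Apart from $t_0$, neither constant depends on $\mathcal F$, so the class may change with $n$. The lower bound rests on the following structure, which we use again in Section 5.

**Definition 3 (Cube).** The class $\mathcal F$ contains an $(N,t)$-cube if there are points $x_0,\dots,x_N$ and a number $a\ge t$ with $C_\alpha a^\alpha\ge1$ such that, for every $b\in[-t,t]^N$, some $f\in\mathcal F$ has $f(x_0)=a$ and $f(x_i)=b_i$ for $1\le i\le N$.

Lemma 8.2 shows that a cube forces risk of order $t\min\{t^\alpha,N/I(t)\}$ in any class, convex or not.

We now draw some consequences.

* **Additive regime.** Let $v(t)\asymp t^{-\rho}$ with $\rho+2\gamma\ge1$. Then $t^{1-\rho}/I(t)$ is nonincreasing, and balancing the two terms of (1.2) gives
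$$R\asymp\Big(n_P^{\frac{2+\alpha+\rho}{2\gamma+\alpha+\rho}}+n_Q\Big)^{-\frac{1+\alpha}{2+\alpha+\rho}}.\tag{3.1}$$
For $n_P=0$ this is the rate that Audibert and Tsybakov (2007) obtained under a sup-norm entropy condition.

* **Multiplicative regime.** Let $\rho+2\gamma<1$ and $\omega=(1+\rho)/(2-2\gamma)$. For $n_Q^{(2\gamma+\alpha+\rho)/(2+\alpha+\rho)}\le n_P\le n_Q$, the worst resolution is $t\asymp(n_P/n_Q)^{1/(2-2\gamma)}$, and
$$R\asymp n_P^{-\omega}\,n_Q^{-(1-\omega)} .$$
In the interior of this range, the two samples together are polynomially better than either alone. Effects of this kind were found in other models by Zhou and Yang (2025) and Xiang, Zhou and Yang (2026).

* **The Hölder case.** In the setting of (1.1), the points of a $t$-shattered set are at distance $\gtrsim t^{1/\beta}$ from each other. If they lie in $\Omega\cap\{|f|\le32t\}$, they are the centres of disjoint balls of mass $\gtrsim t^{d/\beta}$ inside $\{|f|\le33t\}$. Hence $d_Q(t)\lesssim t^{\alpha-d/\beta}$, and (3.1) with $\rho=d/\beta-\alpha$ is exactly (1.1). The condition $\rho+2\gamma\ge1$ excludes only the cases where the source-only rate is faster than $1/n_P$.

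* **Linear classes.** Let $p\ge2$ and $C_\alpha\ge2^\alpha$. Let $\mathcal F_1,\mathcal F_2,\mathcal F_\infty$ consist of the maps $x\mapsto\langle w,x\rangle$ with $w$ in the unit $\ell_1$, $\ell_2$ or $\ell_\infty$ ball of $\mathbb R^p$, and let $\mathcal X$ be the dual unit ball. A $t$-shattered set has at most $p$ points and Rademacher average at least $t$. So for arbitrary covariates we may take, respectively,
$$v(t)=p\wedge2t^{-2}\log(2p),\qquad v(t)=p\wedge t^{-2},\qquad v(t)=p .$$
For $t\le1/2$ there are matching cubes with $a=1/2$ and $x_0=e_1$. Coordinate vectors give $N\asymp p$ for $\mathcal F_\infty$ and $N\asymp p\wedge t^{-2}$ for $\mathcal F_2$. For $\mathcal F_1$, the rows of an $N\times N$ Hadamard matrix $H$, placed in coordinates $2,\dots,N+1$, give $N\asymp p\wedge t^{-2}$, because $\|H^{-1}b\|_1\le t\sqrt N$. So (1.2) is the minimax rate for all three classes, up to logarithms of $np$. In particular, for $\mathcal F_1$ and $\mathcal F_2$ with $\alpha=0$ and $p\ge n$, the rate is
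$$\big(n_P^{2/(1+\gamma)}+n_Q\big)^{-1/4}.\tag{3.2}$$

## 4. Data-driven Adaptive Classifier

Although $g$ cannot be estimated, it obeys simple one-sided constraints, such as "$g\ge\theta$ on this set". We build a forecast that nearly obeys every such constraint that is true, without finding out which ones are.

**The forecaster.** Consider one sample $(X_i,Y_i)_{i\le m}$ and a point $x$ to be classified. Let $S$ be the unordered multiset $\{X_1,\dots,X_m,x\}$. A *test* is a function $\Delta:S\times[-1,1]\to[-2,2]$ that is continuous in its second argument. Suppose we have finitely many tests, with positive prior weights $\pi_\Delta$ summing to one, all determined by $S$. Start from $w_\Delta=\pi_\Delta$.

1. To forecast at a point $z\in S$, put $\Psi(q)=\sum_\Delta w_\Delta\Delta(z,q)$. Output $1$ if $\Psi(1)\ge0$. Otherwise output $-1$ if $\Psi(-1)\le0$. Otherwise output the smallest zero of $\Psi$.
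2. Draw $\tau$ uniformly from $\{0,\dots,m\}$. For $i=1,\dots,\tau$, compute the forecast $q_i$ at $X_i$ and multiply each $w_\Delta$ by $1+\Delta(X_i,q_i)(Y_i-q_i)/8$.
3. Let $\hat q(x)$ be the forecast at $x$ under the resulting weights.

Step 1 is the defensive forecasting of Vovk, Takemura and Shafer (2005). The update is that of Cesa-Bianchi, Mansour and Stoltz (2007), and the abstaining rules below follow the specialists of Freund et al. (1997).

**The tests.** Let $t_\ell=2^{-\ell}$ and $L=\lceil\log_2n\rceil$. We build a tree of rules $r:S\to\{-1,0,1\}$, whose root is $r\equiv0$ and has mass one.

Given a node $r$ at depth $\ell-1$, let $A=\{r=0\}$. Take a smallest set of functions that covers $\mathcal F$ within $t_\ell/2$ uniformly on $A$. Each $u$ in this cover gives a child, equal to $r$ off $A$ and to $\operatorname{sgn}(u)\mathbb 1\{|u|\ge3t_\ell/2\}$ on $A$. The children share the mass of $r$ equally.

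For each node $r$ at depth $1,\dots,L$ and each $\theta\in\{0,1/n,\dots,1\}$, include the test

$$\Delta(x,q)=r(x)\big(\theta-r(x)q\big)_+ ,\tag{4.1}$$

with prior weight equal to the mass of $r$ divided by $L(n+1)$.

**The classifier.** Run the forecaster separately on the two samples and set

$$\hat h(x)=\operatorname{sgn}\big(\sqrt{n_P}\,\hat q_P(x)+\sqrt{n_Q}\,\hat q_Q(x)\big).$$

The square-root weights are those used by Cai and Wei to combine two nearest-neighbor averages.

**Theorem 4.1.** Let $f\in\mathcal F$ and let (2.3) hold. Let $t=t_\ell$ with $1\le\ell\le L$, and let $\theta\in[0,1]$ satisfy $g\operatorname{sgn}f\ge\theta$ on $\Omega\cap\{|f|\ge t\}$. Then, for a universal constant $C$,

$$\mathbb E\,Q_X\big(|f|\ge2t,\ \hat h\ne\operatorname{sgn}f\big)\le C\kappa\,\frac{1+\sup_{s\ge t/8}d_Q(s)}{n_P\theta^2+n_Qt^2}\,\log^3n .$$

This is the classifier of Theorem 3.1.

**Remark 1.** The bound holds at all resolutions at once and needs no power law. It places no condition on $g$ where $|f|<t$, so the two Bayes classifiers may disagree there.

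**Remark 2.** Pooling the tests of up to $n$ classes adapts to the class as well, and adds only $\log n$ to each $\log(1/\pi_\Delta)$. A fixed number of sources is handled by adding one term per source to $\hat h$. The proofs of Theorems 3.1 and 3.2 then apply with $I(t)=n_Qt^2+\sum_jn_jt^{2\gamma_j}$.

## 5. A Computational Barrier

The tree above may be exponentially large. We now show that no efficient substitute exists.

A *linear problem* consists of a convex set $\mathcal X\subset\mathbb R^p$ containing the origin and a class $\mathcal F$ of linear functions on it. We consider sequences of such problems indexed by $n$, with $p$ at most polynomial in $n$. A procedure is *efficient* if its prediction is computed from the data and the test point by randomized circuits of size polynomial in the input length. This includes all randomized polynomial-time algorithms.

A *noisy parity example* for $J\subset\{1,\dots,D\}$ is a pair $(u,y)$, where $u$ is uniform on $\{\pm1\}^D$ and $y$ is $\chi_J(u)=\prod_{j\in J}u_j$, flipped with probability $\nu$.

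**Hypothesis SP.** For every $\nu\in(0,1/2)$ and $B>0$ there is a $k$ with the following property. For a uniformly random $k$-set $J$, the best probability with which a randomized circuit of size $D^B$ recovers $J$ from independent examples tends to zero as $D\to\infty$.

The best known algorithms take time $D^{\Omega(k)}$; see Valiant (2015). The hypothesis asks only that the exponent be unbounded in $k$.

**Theorem 5.1 (Computational lower bound).** Assume Hypothesis SP. Fix $\delta,\varepsilon>0$ and $0<\varepsilon_0\le(1-C_\gamma)/2$. Consider linear problems containing $(N,t)$-cubes with $N\ge n^\delta$, whose points have rational coordinates of polynomial length. For every efficient $\hat h$ and all large $n$, there is a pair $(P,Q)$ with $f\in\mathcal F$ and $P_X=Q_X$ that satisfies (2.1), (2.2) and

$$P\big(Y\ne\operatorname{sgn}f(x)\mid X=x\big)\le\varepsilon_0\quad\text{for all }x\in\Omega,$$

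and for which

$$\mathbb E\,\mathcal E_Q(\hat h)\ge n^{-\varepsilon}\,t\,\min\Big\{t^\alpha,\frac N{n_Qt^2}\Big\}.$$

**Corollary 5.2.** Assume Hypothesis SP. Let $\mathcal F$ be $\mathcal F_1$, $\mathcal F_2$ or $\mathcal F_\infty$, as in Section 3, with $n^\delta\le p\le n^{1/\delta}$. For every $\alpha\ge0$, $\gamma>0$ and $\varepsilon>0$, every efficient $\hat h$ satisfies, for all large $n$,

$$\sup_{(P,Q)\in\Pi}\mathbb E\,\mathcal E_Q(\hat h)\ge n^{-\varepsilon}R(0,n_Q).$$

For example, take $\mathcal F_1$ with $\alpha=0$, $\gamma=1$, $p=n$ and $n_P=n_Q^{100}$. The minimax risk is $n_Q^{-25+o(1)}$, while efficient procedures have risk at least $n_Q^{-1/4-o(1)}$.

Now consider the *link model*. It adds the assumption that $g=\phi\circ f$ for an unknown nondecreasing $\phi:[-1,1]\to[-1,1]$ with $z\phi(z)\ge0$ and $|\phi(z)|\ge C_\gamma|z|^\gamma$. The statistical lower bounds of Section 3 use only such pairs, so this assumption does not change the minimax rate.

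**Theorem 5.3.** In the link model over $\mathcal F_1$ with $\alpha=0$, an efficient classifier depending on $\gamma$ has

$$\mathbb E\,\mathcal E_Q(\hat h)\le C\sqrt{\log(np)}\,\big(n_P^{2/(1+\gamma)}+n_Q\big)^{-1/4},$$

where $C$ depends only on $\gamma$ and $C_\gamma$.

This matches (3.2). Applied to the target sample alone, it also shows that Corollary 5.2 has the right exponent in the setting of (3.2) for $\mathcal F_1$. The proof adapts arguments for single-index models due to Kalai and Sastry (2009), Gollakota et al. (2023) and Hu, Tian and Yang (2025).

## 6. Arbitrary Function Classes

Without convexity, the fat-shattering dimension no longer decides whether the source is useful. A one-sided dimension does.

**Definition 4 (Masking dimension).** A finite set $T$ is *$t$-masked* if, for some sign $s\in\{\pm1\}$, both of the following hold.

1. Some $f\in\mathcal F$ has $sf\le-t$ on $T$.
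2. For every $B\subset T$, some $f_B\in\mathcal F$ has $sf_B\ge t$ on $B$ and $sf_B\le0$ on $T\setminus B$.

Let $M(t)$ be the supremum of the sizes of $t$-masked sets.

**Theorem 6.1.** Let $\mathcal F$ be any class, let $\gamma>0$ and let $n_Q=0$. The minimax excess risk over all pairs with $f\in\mathcal F$, $P_X=Q_X$ and (2.1) tends to zero as $n_P\to\infty$ if and only if $M(t)<\infty$ for every $t>0$.

The criterion does not involve $\gamma$. It holds for the nowhere-vanishing functions whose signs lie in a given VC class, although their fat-shattering dimension can be infinite.

It can also fail for a class that is easy to learn from the target. On $\mathcal X=\{1,2,\dots\}$, take all nowhere-vanishing $f$ such that $f$ or $-f$ is bounded below by the function $-1/x$. Majority votes at each $x\le K$ and one vote on $\{x>K\}$ have risk $O(1/K+\sqrt{K/n_Q})$. Yet every finite set is $1$-masked, so no amount of source data gives uniformly small risk.

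## 7. Discussion

Statistically, a source is described by the single function $n_Pt^{2\gamma}$, and a convex symmetric class by the single function $v(t)$. Computationally, a lower bound on the source signal is not enough. The procedure needs some regularity in how that signal varies, such as a link function.

Three limitations remain. The bounds of Section 3 differ by a factor $\log^4n$. Both lower bounds choose the covariate distribution, so a fixed design may allow a faster rate or an efficient procedure. Finally, outside convex symmetric classes we have characterized consistency but not the rate.

## 8. Proofs

### 8.1. The forecaster

**Lemma 8.1.** Let the sample have regression function $g$, and let $X$ be an independent draw from its covariate distribution. Let $\Delta$ be any one of the tests, chosen as a function of $S=\{X_1,\dots,X_m,X\}$. Then, with $\hat q=\hat q(X)$,

$$\mathbb E\Big[\Delta(X,\hat q)\,(g(X)-\hat q)-\tfrac12\Delta(X,\hat q)^2\Big]\le\frac{8\,\mathbb E\log(1/\pi_\Delta)}{m+1}.$$

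*Proof.* Give $X_{m+1}=X$ a label, and run the updates through all $m+1$ observations. Step 1 ensures that $\Psi(q_i)(Y_i-q_i)\le0$, so the total weight never increases. In particular $w_\Delta\le1$ at the end.

Write $\Delta_i=\Delta(X_i,q_i)$ and $z_i=\Delta_i(Y_i-q_i)/8$. Then $|z_i|\le1/2$, so $\log(1+z_i)\ge z_i-z_i^2\ge z_i-\Delta_i^2/16$. Therefore

$$\sum_{i=1}^{m+1}\Big[\Delta_i(Y_i-q_i)-\tfrac12\Delta_i^2\Big]\le8\log(1/\pi_\Delta).$$

Given all the covariates, $\Delta$ is fixed and $q_i$ depends only on earlier labels. So $Y_i$ may be replaced by $g(X_i)$ under the expectation.

Exchanging observations $\tau+1$ and $m+1$ leaves $S$ unchanged. Hence $(S,X,\hat q)$ has the same law as $(S,X_{\tau+1},q_{\tau+1})$, and the claim follows on dividing by $m+1$. ∎

### 8.2. Proofs of Theorems 4.1 and 3.1

We use Lemma 3.5 of Alon et al. (1997) in the following form. Let $0<\epsilon\le1$. If no subset of a finite set $A$ with more than $d$ points is $\epsilon/4$-shattered, then $\mathcal F$ has a uniform $\epsilon$-cover on $A$ of log-cardinality at most $C(1+d)\log^2(2|A|/\epsilon)$.

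*Proof of Theorem 4.1.* Almost surely $S\subset\Omega$. Follow a path $r_0,r_1,\dots$ in the tree by always choosing a cover element within $t_k/2$ of $f$. By induction,

$$r_k\ne0\ \Rightarrow\ r_kf\ge t_k,\qquad r_k=0\ \Rightarrow\ |f|<2t_k.\tag{8.1}$$

At step $k$, the set being covered thus lies in $\{|f|\le32\,(t_k/8)\}$. The log-cardinality of its cover is at most $C(1+d_Q(t_k/8))\log^2n$. Every test built on $r_\ell$ therefore has

$$\log(1/\pi_\Delta)\le H:=C\Big(1+\sup_{s\ge t/8}d_Q(s)\Big)\log^3n .$$

Put $\theta_P=\lfloor n\theta\rfloor/n$ and $\theta_Q=\lfloor nt\rfloor/n$. For the source sample, take the test (4.1) with $r=r_\ell$ and level $\theta_P$. By (8.1), $rg\ge\theta_P$ wherever $r\ne0$. Hence

$$\Delta\cdot(g-q)=(\theta_P-rq)_+(rg-rq)\ge\Delta^2 .$$

Also $r=\operatorname{sgn}f$ on $G=\{|f|\ge2t\}$. Lemma 8.1 and (2.3) give

$$n_P\,\mathbb E\int_G(\theta_P-\hat q_P\operatorname{sgn}f)_+^2\,dQ_X\le16\kappa H .$$

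Since $rf\ge\theta_Q$ wherever $r\neq0$, the same argument for the target sample gives

$$n_Q\,\mathbb E\int_G(\theta_Q-\hat q_Q\operatorname{sgn}f)_+^2\,dQ_X\le16H .$$

At any point where $\hat h\ne\operatorname{sgn}f$,

$$\sqrt{n_P}\,(\theta_P-\hat q_P\operatorname{sgn}f)_++\sqrt{n_Q}\,(\theta_Q-\hat q_Q\operatorname{sgn}f)_+\ge W:=\sqrt{n_P}\,\theta_P+\sqrt{n_Q}\,\theta_Q .$$

Squaring and integrating gives $W^2\,\mathbb E\,Q_X(G\cap\{\hat h\ne\operatorname{sgn}f\})\le64\kappa H$.

If $n_P\theta^2+n_Qt^2<16$, the theorem is trivial. Otherwise $W\ge(n_P\theta^2+n_Qt^2)^{1/2}-2\ge\frac12(n_P\theta^2+n_Qt^2)^{1/2}$, which completes the proof. ∎

*Proof of Theorem 3.1.* Split $\mathcal X$ into $\{|f|<2t_L\}$ and the sets $\{2t_\ell\le|f|<4t_\ell\}$. Apply (2.2), and Theorem 4.1 with $\theta=C_\gamma t_\ell^\gamma$. This gives

$$\mathbb E\,\mathcal E_Q(\hat h)\le\frac2n+\sum_{\ell=1}^L4t_\ell\min\Big\{C_\alpha(4t_\ell)^\alpha,\ \frac{C\kappa\,v(t_\ell/8)\log^3n}{C_\gamma^2\,I(t_\ell)}\Big\}.$$

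Taking $t=t_\ell/8$ in (1.2) shows that each summand is at most $CR\log^3n$. Taking $t=1$ shows that $1/n\le R$. ∎

### 8.3. Proof of Theorem 3.2

**Lemma 8.2.** Suppose that $\mathcal F$ contains an $(N,t)$-cube. Consider the pairs with $\Omega=\{x_0,\dots,x_N\}$, $P_X=Q_X$, $f\in\mathcal F$ and $g=C_\gamma\operatorname{sgn}(f)|f|^\gamma$ that satisfy (2.2). Their minimax risk is at least $\frac t{32}\min\{t^\alpha,N/I(t)\}$.

*Proof.* Let $\mu=\frac12\min\{t^\alpha,N/I(t)\}$. Put mass $\mu/N$ on each of $x_1,\dots,x_N$ and the rest on $x_0$. For $\sigma\in\{\pm1\}^N$, let $f(x_i)=\sigma_it$ and $f(x_0)=a$. Condition (2.2) holds because $\mu\le t^\alpha$ and $C_\alpha a^\alpha\ge1$.

Two labels with means $\pm\theta$ have Hellinger affinity $\sqrt{1-\theta^2}\ge1-\theta^2$. So if $\sigma$ and $\sigma'$ differ in one coordinate, the laws of the data have affinity at least $1-\mu I(t)/N\ge1/2$. The two error probabilities of any test between them then sum to at least $1/8$. Averaging over $\sigma$, as in Assouad's lemma, gives risk at least $N\cdot(\mu/N)\cdot t/16$. ∎

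**Lemma 8.3.** Under the assumptions of Theorem 3.2, let $Q_0\in\mathcal Q$ have regression function $f_0$. Let $T\subset\{|f_0|\le32s\}$ be $s$-shattered, with $|T|\ge2$. Then for every $t\le s$, $\mathcal F$ contains an $(N,c_1t)$-cube with $N\ge\lfloor|T|/2\rfloor$ and $x_1,\dots,x_N\in T$. Here $c_1\in(0,1]$ depends only on $\alpha$ and $C_0$.

*Proof.* Let $u_\sigma$ be the shattering functions. The function $w_\sigma=(u_\sigma-u_{-\sigma})/2$ lies in $\mathcal F$, and $\sigma w_\sigma\ge s$ on $T$. For any $z\in\mathbb R^T$, the choice $\sigma=\operatorname{sgn}z$ gives $\langle z,w_\sigma\rangle\ge s\|z\|_1$. By separation, the convex hull of the $w_\sigma$, and hence $\mathcal F$, realizes every vector in $[-s,s]^T$.

If $\alpha=0$, take $x_0\in T$ and $a=t$, and we are done.

Let $\alpha>0$, and put $a=(2C_0)^{-1/\alpha}/132$, so that $C_\alpha a^\alpha\ge1$. By the margin condition for $Q_0$, some $x_0$ has $|f_0(x_0)|\ge132a$. By symmetry we may assume that this value is positive.

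Split $T$ into halves $T_1$ and $T_2$. Choose $u\in\mathcal F$ equal to $f_0/32$ on $T_1$ and to $0$ on $T_2$. Then $u'=(f_0-32u)/33$ lies in $\mathcal F$ and vanishes on $T_1$. Since $33u'+32u=f_0$, one of $u$ and $u'$ is at least $2a$ at $x_0$. Shrinking it gives $f_1\in\mathcal F$ with $f_1(x_0)=2a$ that vanishes on one half $T'$.

For $b\in[-t,t]^{T'}$, choose $u_b\in\mathcal F$ equal to $b$ on $T'$, and put

$$f=\frac a2\,u_b+\Big(\frac12-\frac{u_b(x_0)}4\Big)f_1 .$$

The coefficients are nonnegative with sum at most one, so $f\in\mathcal F$. Moreover $f(x_0)=a$ and $f=ab/2$ on $T'$. The lemma holds with $c_1=a/2$. ∎

*Proof of Theorem 3.2.* Fix $t$ with $v(t)\ge3$. By Definition 2, there are $Q_0\in\mathcal Q$ and $s\ge t$ with $d_{Q_0}(s)=v(t)-1$. Let $T$ be a set attaining $d_{Q_0}(s)$. Lemma 8.3 gives a cube with $N\ge v(t)/4$. Lemma 8.2 then gives the lower bound $c\,t\min\{t^\alpha,v(t)/I(t)\}$, provided that its pairs satisfy $d_Q\le v$.

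These pairs have $\Omega\subset T\cup\{x_0\}$. For $s'\le s$, we have $d_Q(s')\le|T|+1\le v(s')$. For $s'>s$, the set $T$ lies in $\{|f_0|\le32s'\}$, so $d_Q(s')\le d_{Q_0}(s')+1\le v(s')$. The pairs therefore belong to $\Pi$.

Finally, if $v(t)\le2$ then $t>t_0$, and the term of (1.2) at $t$ is at most $t_0^{-1-\alpha}$ times the term at $t_0$. ∎

### 8.4. Proofs of Theorem 5.1 and Corollary 5.2

We replace each bit of Assouad's construction by a small hard problem, on which the target sample carries almost no information.

We use the theorem of Goldreich and Levin (1989). Given $\theta>0$ and query access to $H:\{\pm1\}^D\to\{0,1\}$, a randomized algorithm running in time $\mathrm{poly}(D,1/\theta)$ outputs a list of $O(\theta^{-2})$ sets. With probability at least $1/2$, the list contains every $J$ with $|\mathbb E_u H(u)\chi_J(u)|\ge\theta$.

Set

$$\varepsilon'=\min\Big\{\frac\delta2,\frac\varepsilon{2(1+\alpha)}\Big\},\quad D=\lfloor n^{\varepsilon'}\rfloor,\quad K=\Big\lfloor\frac N{D+1}\Big\rfloor,\quad\zeta=\frac t{D+1},\quad\nu=\frac{\varepsilon_0^2}4 .$$

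The constant $k$ is chosen at the end.

**Step 1: From a parity to a halfspace.** This step exploits the correlation between conjunctions and parities, an idea that goes back at least to Feldman (2011).

Given a parity example $(u,y)$ for a $k$-set $J$, draw independent Bernoulli$(2/3)$ variables $\omega_j$. Set $\xi_j=0$ if $u_j=\omega_j=1$, and $\xi_j=1$ otherwise. The $\xi_j$ are independent Bernoulli$(2/3)$ variables; call their joint law $\Lambda$. Since $\mathbb E(u_j\mid\xi_j)=(-1/2)^{\xi_j}$,

$$\mathbb E\big(\chi_J(u)\mid\xi\big)=(-1/2)^{Z},\qquad Z=Z_J(\xi):=\sum_{j\in J}\xi_j .\tag{8.2}$$

Accept $(\xi,y)$ always if $y=-1$, and with probability $\varepsilon_0/2$ if $y=1$. Let $G_J$ be the law of an accepted pair. The overall acceptance probability is at least $1/2$, and the $\xi$-marginal of $G_J$ is at least $(\varepsilon_0/2)\Lambda$.

Under $G_J$, the odds of $y=1$ given $\xi$ are

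$$\frac{\varepsilon_0}2\cdot\frac{1+e}{1-e},\qquad e=(1-2\nu)(-1/2)^Z .$$

If $Z=0$, they equal $\varepsilon_0(1-\nu)/(2\nu)\ge1/\varepsilon_0$. If $Z\ge1$, then $e\le1/4$ and they are at most $\varepsilon_0$. So given any $\xi$, the label equals $\operatorname{sgn}(1/2-Z)$ with probability at least $1-\varepsilon_0$.

**Step 2: The hard pairs.** Arrange $K(D+1)$ of the cube points $x_1,\dots,x_N$ in blocks $z_{b,0},\dots,z_{b,D}$, for $1\le b\le K$. Put

$$x(b,\xi)=\frac1{D+1}\Big(z_{b,0}+\sum_{j=1}^D\xi_jz_{b,j}\Big).$$

These points lie in $\mathcal X$, which is convex and contains the origin. The cube property forces $x_0,\dots,x_N$ to be linearly independent, so the $x(b,\xi)$ are distinct from each other and from $x_0$.

Given $k$-sets $J_1,\dots,J_K$, choose $f\in\mathcal F$ with $f(x_0)=a$, $f(z_{b,0})=t/2$ and $f(z_{b,j})=-t\,\mathbb 1\{j\in J_b\}$ for $j\ge1$. By linearity,

$$f(x(b,\xi))=\zeta\big(1/2-Z_{J_b}(\xi)\big),$$

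and this has absolute value between $\zeta/2$ and $k\zeta$. Let

$$\mu=\min\Big\{(\zeta/2)^\alpha,\ \frac{9^{-k}K}{8k^2n_Q\zeta^2}\Big\}.$$

With probability $1-\mu$, the source $P$ outputs $(x_0,1)$. Otherwise it draws $b$ uniformly and $(\xi,y)\sim G_{J_b}$, and outputs $(x(b,\xi),y)$. The target $Q$ has the same marginal and regression function $f$.

By Step 1, the source labels are wrong with probability at most $\varepsilon_0$. Since $1-2\varepsilon_0\ge C_\gamma$, condition (2.1) holds. Condition (2.2) holds because $\mu\le(\zeta/2)^\alpha$ and $C_\alpha a^\alpha\ge1$.

We claim that for all large $n$, one of these pairs has

$$\mathbb E\,\mathcal E_Q(\hat h)>\varepsilon_03^{-k}\mu\zeta/16 .\tag{8.3}$$

This proves the theorem. Indeed $K/\zeta\ge N/(2t)$, so

$$\mu\zeta\ge c\,(D+1)^{-1-\alpha}\,t\min\{t^\alpha,N/(n_Qt^2)\},$$

and $(D+1)^{1+\alpha}=O(n^{\varepsilon/2})$.

**Step 3: The reduction.** Suppose that, for infinitely many $n$, (8.3) fails for all of these pairs. Take $J_1,\dots,J_K$ and $b$ independent and uniform. Errors in a block cost at least $\zeta/2$, the blocks have total mass $\mu$, and the $\xi$-marginal in each block is at least $(\varepsilon_0/2)\Lambda$. So for an independent $\xi\sim\Lambda$,

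$$\mathbb P\big(\hat h(x(b,\xi))\ne\operatorname{sgn}(1/2-Z_{J_b}(\xi))\big)\le3^{-k}/4 .\tag{8.4}$$

Now suppose we are given parity examples for an unknown uniform $J$. Draw $b$ uniformly, let $J_b=J$, and draw the other sets ourselves. By Step 1 we can simulate the source sample and all target covariates. We can also simulate all target labels outside block $b$. For the target labels in block $b$, we use fair coins.

Given $b$ and the sets, the Kullback–Leibler divergence of the true data from the simulated data is at most

$$n_Q\cdot\frac\mu K\cdot k^2\zeta^2\le\frac{9^{-k}}8 .$$

By Pinsker's inequality, the total variation distance is at most $3^{-k}/4$. So (8.4) holds for the simulated data with right side $3^{-k}/2$.

Fix the simulated data, the randomness of $\hat h$ and a fresh vector $\omega$. Define

$$H(u)=\mathbb 1\{\hat h(x(b,\xi(u,\omega)))=1\},\qquad \widehat H=\mathbb E_uH(u)\chi_J(u).$$

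The indicator $\mathbb 1\{\hat h=1\}$ differs from $\mathbb 1\{Z=0\}$ only where $\hat h$ errs, and $\Lambda(Z=0)=3^{-k}$. So by (8.2),

$$\mathbb E\,\widehat H=\mathbb E\big[\mathbb 1\{\hat h(x(b,\xi))=1\}(-1/2)^Z\big]\ge3^{-k}-3^{-k}/2 .$$

Since $\widehat H\le1$, it follows that $\widehat H\ge3^{-k}/4$ with probability at least $3^{-k}/4$. Run the Goldreich–Levin algorithm on $H$ and output a random member of its list. This recovers $J$ with probability at least a constant $c_k>0$.

With the cube points and sampling probabilities hard-wired, a circuit carries out the whole reduction up to total variation error $o(1)$. For large $n$ its size is at most $n^{B'}\le D^{2B'/\varepsilon'}$. Here $B'$ does not depend on $k$, which affects only constant factors. Choosing $k$ from Hypothesis SP with $B=2B'/\varepsilon'$ gives a contradiction. ∎

*Proof of Corollary 5.2.* Let $t_1$ attain the supremum defining $R(0,n_Q)$ within a factor of two. At scale $t=t_1n^{-\varepsilon}$, the cubes of Section 3 have $N\gtrsim v(t_1)/\log(2p)$, and $N\ge n^{\delta'}$ for some $\delta'>0$. Theorem 5.1 gives risk at least $c\,n^{-(2+\alpha)\varepsilon}R(0,n_Q)/\log(2p)$. Since $\varepsilon$ is arbitrary, the result follows. ∎

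### 8.5. Proof of Theorem 5.3

Run the forecaster on the source sample with the tests $\pm\lambda\,b(x,q)$ and the uniform prior. Here $b$ ranges over the $p$ coordinates of $x$, the constant $1$, and the ramps $\min\{1,(nq-i)_+\}$ for integers $-n\le i<n$.

Put $\epsilon=\sqrt{\log(np)/(n_P+1)}$. We may assume that $\epsilon\le1$, and we take $\lambda$ to be a power of two in $[\epsilon/2,\epsilon]$. Lemma 8.1 gives

$$\big|\mathbb E\,b(X,\hat q)(g(X)-\hat q)\big|\le C\epsilon\quad\text{for every }b.\tag{8.5}$$

At the grid points $q=i/n$, define $\psi(q)=\sup(\{z:\phi(z)\le q\}\cup\{-1\})$, and interpolate linearly. Then $\psi$ is nondecreasing, $|\psi|\le1$ and $\psi(0)=0$. The function $f(x)-\psi(q)$ is a linear combination of the $b$'s, with coefficients of total absolute value at most $4$. By (8.5),

$$\mathbb E\,\big(f(X)-\psi(\hat q)\big)\big(g(X)-\hat q\big)\le4C\epsilon .$$

Let $q^-\le\hat q\le q^+$ be adjacent grid points. If $g>q^+$ then $f\ge\psi(q^+)$, and if $g<q^-$ then $f\le\psi(q^-)$. In both cases the product above is nonnegative. In the remaining case it is at least $-2/n$.

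Moreover, if $f\ne0$ and $\operatorname{sgn}\hat q\ne\operatorname{sgn}f$, the product is at least $fg\ge C_\gamma|f|^{1+\gamma}$. By Jensen's inequality,

$$\big(\mathbb E\,\mathcal E_Q(\operatorname{sgn}\hat q)\big)^{1+\gamma}\le\mathbb E\int|f|^{1+\gamma}\mathbb 1\{\operatorname{sgn}\hat q\ne\operatorname{sgn}f\}\,dQ_X\le C\kappa\epsilon/C_\gamma .$$

The same argument applies to the target sample, with $\phi(z)=z$ and $\gamma=1$. Using whichever sample has the better bound gives the stated rate, with the fixed constant $\kappa$ of (2.3) absorbed into $C$.

The function $\Psi$ is piecewise linear, so each round takes $O(n+p)$ arithmetic operations. Rounding the weights down to $O(\log n)$ significant bits after each round keeps the bit complexity polynomial. It adds at most one to $\log(1/\pi_\Delta)$ in Lemma 8.1. ∎

### 8.6. Proof of Theorem 6.1

*Necessity.* Suppose that $M(t)=\infty$. Let the covariates be uniform on a large $t$-masked set $T$, say with $s=1$. Compare two scenarios, both of which satisfy (2.1).

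In the first, $f\le-t$ and $g=-C_\gamma$ on $T$. In the second, a random set $B$ contains each point independently with probability $\lambda=(1-C_\gamma)/2$. The target function is $f_B$, and $g=1$ on $B$ and $g=-1$ off $B$.

Condition on the $n_P$ training points and the test point $X$ being distinct. In both scenarios the labels are then i.i.d. with mean $-C_\gamma$, and in the second they are independent of $\{X\in B\}$. Predicting $1$ costs at least $t$ in the first scenario. Predicting $-1$ costs at least $\lambda t$ on average in the second. Letting $|T|\to\infty$ shows that the minimax risk is at least $\lambda t/2$ for every $n_P$.

*Sufficiency.* We use Theorem 12 of Alon et al. (2021). Consider a class of partially defined binary functions on $m$ points that shatters no more than $d$ of them. Then there is a family of $\exp(O(d\log^2m))$ total binary functions that contains an extension of each member.

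Fix $t,\epsilon\in(0,1)$, and put $\theta=C_\gamma t^\gamma$. For each sign $s$, build $U_s\subset S$ greedily. While some $u\in\mathcal F$ has $su\ge t$ at more than $\epsilon|S|$ points of $S\setminus U_s$, counted with multiplicity, add these points to $U_s$. The process stops after at most $1/\epsilon$ steps. By exchangeability,

$$\mathbb P\big(sf(X)\ge t,\ X\notin U_s\big)\le\epsilon .\tag{8.6}$$

On $U_{-s}$, associate with each $u\in\mathcal F$ the partial function equal to $1$ where $su\ge t$ and to $0$ where $su\le0$. A set shattered by these partial functions meets each greedy piece of $U_{-s}$ in a $t$-masked set. It therefore has at most $M(t)/\epsilon$ points.

Hence there is a family $\mathcal A_s$ of subsets of $U_{-s}$, determined by $S$, with $\log|\mathcal A_s|=O(\log^2n)$, that contains a set $A$ with

$$U_{-s}\cap\{sf\ge t\}\subset A\subset\{sf>0\}.$$

Let $\lambda=n^{-1/4}$. Run the forecaster with the uniform prior on the tests

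$$\Delta(x,q)=s\lambda\,\mathbb 1_{A'}(x)\min\{1,(1-sq/\lambda)_+\},\qquad s=\pm1,\quad A'\in\mathcal A_s .$$

On the set $A$ above, $sg\ge0$, and $sg\ge\theta$ where $sf\ge t$. So its test satisfies $|\Delta|\le\lambda$ and

$$\Delta\cdot(g-q)\ge\lambda\theta\,\mathbb 1\{x\in U_{-s},\ sf\ge t,\ sq\le0\}-\lambda^2 .$$

By Lemma 8.1, uniformly over the pairs,

$$\mathbb P\big(X\in U_{-s},\ sf(X)\ge t,\ s\hat q\le0\big)\le\frac1\theta\Big(\frac{3\lambda}2+\frac{O(\log^2n)}{n\lambda}\Big)\to0 .\tag{8.7}$$

Predict $1$ off $U_{-1}$, predict $-1$ on $U_{-1}\setminus U_1$, and predict $\operatorname{sgn}\hat q$ on $U_1\cap U_{-1}$. An error at a point with $sf\ge t$ requires the event in (8.6) or the event in (8.7). The risk is therefore at most $t+2\epsilon+o(1)$, and $t$ and $\epsilon$ are arbitrary. ∎
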